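\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{example}{Example}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\re}{\operatorname{Re}}

\title{Heavy tails from one path of a stable process:\\
scale mixtures versus moving averages and harmonizable fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine when the tail index of a symmetric $\alpha$-stable process can be learned from one path on a bounded domain. This is known to be impossible for sub-Gaussian processes, and was left open for moving averages and harmonizable processes. We first prove a dichotomy for every symmetric stable process and every sequence of inputs. Either the law of the data is singular to every symmetric stable law with another index, or it is absolutely continuous with respect to a process-level scale mixture. We then show that the first alternative holds, on every ball and in every dimension, for all nonzero moving averages with locally integrable paths and all harmonizable fields with infinite spectral support. No smoothness, power law or self-similarity is assumed. The index and the amplitude have strongly consistent estimators for any known kernel. The index is also estimable for Mat\'ern and squared-exponential kernels with unknown hyperparameters, although no estimator works for all kernels at once. Finally, we construct a stationary, mixing stable process with continuous paths whose index cannot be learned on any bounded interval.
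\end{abstract}

\section{Introduction}
A Gaussian-process surrogate can be given heavy tails by changing its noise or by changing the process. \citet{UM} showed that the usual ways of changing the process do not produce a tail parameter that one realization can reveal. The Student-$t$ process and the sub-Gaussian $\alpha$-stable process both multiply a Gaussian path by a single random variable, and one draw of that variable does not determine its law. They therefore recommend placing the tails in the noise. Their argument does not apply to stable moving averages or harmonizable processes, and they pose the single-path estimability of these as an open problem.

Behind this problem is a more general question. Is a shared random scale one obstruction among many, or is it the only one? The question concerns a fixed, bounded domain, which is where a surrogate is observed. There the ergodic theorem is unavailable, and the integral transform that defines the process cannot in general be inverted. Even for Gaussian fields, only some parameters are estimable in this setting \citep{Zhang,Castruccio}.

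The known positive results need either a particular local structure or an unbounded domain. On an interval, $\alpha$ has been estimated for linear fractional stable motion \citep{AH,MOP}, for sums of such motions \citep{MP}, for self-similar processes under a covariance condition \citep{DI}, and for moving averages whose kernel behaves like a power at the origin \citep{BLP}. For harmonizable processes, the estimators of \citet{Ayache} and \citet{HS24} use the whole line or a growing record. \citet{MC} proved that independent stable sequences with different indices are singular, and treated processes whose driving measure can be recovered from the path, such as harmonizable processes on the whole line. To our knowledge, there is no result for an arbitrary kernel or spectrum on a bounded domain, and no criterion for a general stable process.

We prove the following results. Items (a) and (b) are the main ones, and items (c) and (d) show how far they extend.
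\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Scale mixing is the only obstruction (Theorem~\ref{thm:dich}). A symmetric stable law is singular to all symmetric stable laws with other indices if and only if its own multiples are mutually singular. Otherwise it is absolutely continuous with respect to a process-level scale mixture.
\item Moving averages and harmonizable fields are free of this obstruction on every ball (Theorem~\ref{thm:main}). Their index and amplitude can be estimated consistently for any known kernel or spectrum. We exclude only finite spectra, for which the statement is false, and moving averages with $\alpha<1$ whose paths are not locally integrable.
\item The kernel may be unknown within a class that contains all anisotropic Mat\'ern models, and one statistic serves for both types of field (Theorem~\ref{thm:unknown}). Some restriction on an unknown kernel is necessary (Proposition~\ref{prop:nouniv}).
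\item Ergodicity is not sufficient (Theorem~\ref{thm:mixing}). There is a stationary, mixing stable process that is absolutely continuous with respect to a scale mixture on every bounded interval.
\end{enumerate}
Thus heavy tails at the process level can be learned from a single path. Whether they can is not decided by long-run behavior: harmonizable processes are not ergodic \citep{CHW} and reveal their index on any ball, whereas the mixing process in (d) hides it.

Section~\ref{sec:setup} defines the models, and Section~\ref{sec:dich} proves the dichotomy. Known and unknown kernels are treated in Sections~\ref{sec:main} and~\ref{sec:unknown}. Section~\ref{sec:mixing} constructs the mixing example, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Stable surrogates and estimation from one path}\label{sec:setup}
In this section, we define the two classes of fields and reduce consistent estimation to a statement about the complete data.

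Let $M$ be a symmetric $\alpha$-stable (S$\alpha$S) random measure with control measure $m$, where $0<\alpha<2$. Thus $M(h)=\int h\,dM$ satisfies $\E\exp\{iM(h)\}=\exp(-\|h\|_\alpha^\alpha)$, with $\|h\|_\alpha^\alpha=\int|h|^\alpha dm$. We use the series representation \citep[Ch.~3]{ST}
\begin{equation}\label{eq:series}
M(h)=\sum_kr_kh(s_k),
\end{equation}
where $(r_k,s_k)$ is a Poisson process with intensity $c_\alpha|r|^{-1-\alpha}dr\,m(ds)$ and the sum is the limit over $|r_k|>\varepsilon$. If $h$ takes values in a Hilbert space, averaging first over the signs of the $r_k$ gives
\begin{equation}\label{eq:hilbert}
\E\|M(h)\|^p\le C\Big(\int\|h\|^\alpha dm\Big)^{p/\alpha},\qquad 0<p<\alpha .
\end{equation}
We write $\langle\cdot\rangle$ for the average over $\vartheta\in[0,2\pi)$, and $\hat g(\omega)=\int g(x)e^{i\omega\cdot x}dx$. In both models below, $\sigma>0$ is the amplitude.

\textbf{MA (moving average).} $X(x)=\sigma\int g(x-s)M(ds)$, where $m$ is Lebesgue measure on $\R^d$ and $g\in L^\alpha$ is nonzero. If $\alpha<1$ we also require
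\begin{equation}\label{eq:amalgam}
\sum_{j\in\mathbb Z^d}\Big(\int_{j+[0,1]^d}|g|\Big)^\alpha<\infty .
\end{equation}
This condition is necessary for the paths to be locally integrable \citep[Theorem~11.3.2]{ST}.

\textbf{H (harmonizable).} $X(x)=\sigma\int\cos(x\cdot\omega+\vartheta)M(d\omega,d\vartheta)$, where $m=\mu(d\omega)\,d\vartheta/(2\pi)$ and $\mu$ is a finite measure on $\R^d$. We may and do take $\mu$ symmetric. Its support is the \emph{spectral support}.

The data are $y_i=X(x_i)$, and $y=(y_i)_{i\ge1}$. In Theorems~\ref{thm:main} and~\ref{thm:unknown}, the inputs are any fixed sequence whose closure contains an open ball $B$. By stationarity we center $B$ at the origin.

For real $\varphi\in C_c^\infty(B)$, define $X(\varphi)$ by integrating the kernel of $X(x)$ against $\varphi(x)\,dx$. Each $X(\varphi)$, and each $X(x)$ with $x\in B$, is a limit in probability of linear combinations of the $y_i$ whose coefficients do not depend on the field. Indeed, take Riemann sums, or single values, at nearby inputs. Under H their kernels converge boundedly. Under MA with $\alpha\ge1$ they converge because translation is continuous in $L^\alpha$. For $\alpha<1$ they converge in $L^1$ on each unit cube, and Jensen's inequality with~\eqref{eq:amalgam} dominates the sum over cubes.

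\paragraph{Models and recoverable variables.} A \emph{model} is a family of laws $P_\theta$ of $y$, indexed by a locally compact separable metric space $\Theta$, such that $\theta\mapsto P_\theta$ is weakly continuous and the index $\alpha(\theta)$ is continuous. Draw $\theta$ from a prior $\pi$ and then generate the field. We call a random variable \emph{recoverable} if it is almost surely equal to a Borel function of $y$.

Recoverable variables are closed under limits in probability. They are also closed under weak limits in $L^2$, since the square-integrable ones form a closed subspace. By dominated convergence it suffices to check either kind of convergence for each fixed $\theta$, provided in the second case that the variables are uniformly bounded. In particular, $X(\varphi)$ is recoverable.

The next lemma is a minimax argument of the kind used by \citet{LS}.

\begin{lemma}[From recovery to consistency]\label{lem:minimax}
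Let $\tau:\Theta\to\R^l$ be continuous, and suppose that $\tau(\theta)$ is recoverable under every prior. Then there are estimators $T_n(y_1,\dots,y_n)$ that converge to $\tau(\theta)$ almost surely for every $\theta$, and in mean square uniformly on compact subsets of $\Theta$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the convex set of bounded continuous $\R^l$-valued functions of finitely many $y_i$. For a prior $\pi$ on a compact set $K$, put $R(T,\pi)=\int\E_\theta|T-\tau(\theta)|^2\pi(d\theta)$. This is convex in $T\in\mathcal C$, and affine and weakly continuous in $\pi$. Since $\mathcal C$ is dense in $L^2(\int P_\theta\,\pi(d\theta))$, the hypothesis gives $\inf_TR(T,\pi)=0$. The priors on $K$ form a compact convex set, so the minimax theorem \citep{Fan} gives $\inf_T\sup_\pi R(T,\pi)=0$.

Take compact sets $K_j$ whose interiors increase to $\Theta$. Choose $T^{(j)}\in\mathcal C$ with mean squared error at most $2^{-j}$ on $K_j$. It depends only on $y_1,\dots,y_{n_j}$, where we may take $n_j$ strictly increasing. Put $T_n=T^{(j)}$ for $n_j\le n<n_{j+1}$. The errors are summable in $j$, which gives both claims.
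\end{proof}

\section{General stable processes: scale mixing is the only obstruction}\label{sec:dich}
In this section, $y$ is an arbitrary S$\alpha$S sequence with $0<\alpha\le2$, and $P$ is its law. Nothing is assumed about stationarity or the inputs. Let $P_t$ be the law of $t^{1/\alpha}y$, so that $P_1=P$ and $P_s*P_t=P_{s+t}$. We write $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$, and $P\wedge Q$ for the largest measure below both $P$ and $Q$. Its mass is $1-\|P-Q\|_{\TV}$.

A \emph{process-level scale mixture} is the law of $VW$, where $W$ is any random sequence and $V>0$ is independent of $W$ and has a Lebesgue density. For $0<\beta<\alpha$, let $A_\beta$ be independent of $y$ with $\E e^{-\lambda A_\beta}=\exp(-\lambda^{\beta/\alpha})$, and let $P^{(\beta)}$ be the law of $A_\beta^{1/\alpha}y$. This law is both S$\beta$S and a process-level scale mixture.

\begin{theorem}[Dichotomy]\label{thm:dich}
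Exactly one of the following holds.
\begin{enumerate}[leftmargin=2.4em]
\item[(R)] The laws $P_t$, $t>0$, are pairwise singular. In this case $P$ is singular to every S$\beta$S law with $\beta\ne\alpha$, and to every process-level scale mixture.
\item[(F)] There is $C$ with $\|P_{1+\varepsilon}-P\|_{\TV}\le C\sqrt\varepsilon$ for all $\varepsilon>0$. In this case $P\ll P^{(\beta)}$ for every $\beta<\alpha$, and $\|P^{(\beta)}-P\|_{\TV}\to0$ as $\beta\uparrow\alpha$.
\end{enumerate}
\end{theorem}
We call $P$ \emph{rigid} in case (R) and \emph{flexible} in case (F). The first step of the proof is the binomial argument behind the zero-two law \citep{OS,Foguel}.

\begin{proof}
\emph{The alternative.} The two cases are clearly exclusive. Suppose that (R) fails, so that $\rho=P_s\wedge P_{s+h}$ has mass $\delta>0$ for some $s,h>0$. Then $P_{s+h}\ge\rho$ and $P_{s+h}\ge\rho*P_h$. With $K=(P_0+P_h)/2$ we can therefore write $P_{s+h}=\rho*K+\rho'$, where $\rho'\ge0$ has mass $1-\delta$. The binomial probabilities are unimodal, so
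\[
\|K^{*j}-K^{*j}*P_h\|_{\TV}\le\max_i\binom ji2^{-j}\le(j+1)^{-1/2}.
\]
Let $n=\lfloor t/(s+h)\rfloor$, and let $J$ be binomial with parameters $(n,\delta)$. Expanding the factor $(\rho*K+\rho')^{*n}$ of $P_t$ gives
\[
\|P_t-P_{t+h}\|_{\TV}\le\E(J+1)^{-1/2}\le\{(n+1)\delta\}^{-1/2}\le\Big(\frac{s+h}{\delta t}\Big)^{1/2}.
\]
By scaling, the left side equals $\|P-P_{1+h/t}\|_{\TV}$. This is the bound in (F).

\emph{Consequences of (F).} The map $t\mapsto P_t$ is continuous in total variation on $(0,\infty)$, and $P^{(\beta)}=\E P_{A_\beta}$, where $A_\beta$ has a positive density. If $P^{(\beta)}(N)=0$, then $P_t(N)=0$ for almost every $t$, and hence for $t=1$. Moreover $A_\beta\to1$ in probability as $\beta\uparrow\alpha$, so $\|P^{(\beta)}-P\|_{\TV}\le\E\|P_{A_\beta}-P\|_{\TV}\to0$.

\emph{Consequences of (R).} We use twice that a probability measure cannot lie above infinitely many pairwise singular measures whose masses are bounded away from zero. Let $D_c$ denote the image under multiplication by $c$.

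Let $Q$ be S$\beta$S with $\beta\ne\alpha$, and suppose that $\rho=P\wedge Q$ has mass $\delta>0$. For $a,b>0$ with $a^\beta+b^\beta=1$, the measure $D_a\rho*D_b\rho$ has mass $\delta^2$. It lies below both
\[
D_aQ*D_bQ=Q\qquad\text{and}\qquad D_aP*D_bP=P_{a^\alpha+b^\alpha}.
\]
The continuous function $a^\alpha+b^\alpha$ tends to $1$ as $a\to0$ and equals $2^{1-\alpha/\beta}\ne1$ at $a=b$. So it takes infinitely many values, and (R) gives a contradiction.

Now let $Q$ be a process-level scale mixture. Since $V$ has a density, $\|D_cQ-Q\|_{\TV}\to0$ as $c\to1$. If $P\wedge Q$ had mass $\delta>0$, then $D_cP\wedge Q$ would have mass at least $\delta/2$ for all $c$ near $1$. These measures are pairwise singular and lie below $Q$, which is again impossible.
\end{proof}

\begin{remark}[Statistical meaning]
A rigid law can be tested consistently against any given symmetric stable law with another index. For a flexible law, no estimator is consistent at both $P$ and $P^{(\beta)}$. Further, as $\beta\uparrow\alpha$, the two error probabilities of any test between them sum to at least $1-o(1)$, uniformly in $n$. Sub-Gaussian processes are flexible, being scale mixtures themselves. Theorem~\ref{thm:dich} is thus a converse, among stable laws, to Proposition~1 of \citet{UM}.
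\end{remark}

\section{Moving averages and harmonizable fields: the index is estimable on every ball}\label{sec:main}
In this section, we solve the problem of \citet{UM} in the setting of their impossibility result: the kernel is known and arbitrary, while the amplitude and the tail parameter are free.

\begin{theorem}[Arbitrary kernels and spectra]\label{thm:main}
Consider MA with a given $g$, or H with a given $\mu$ of infinite support. Let $A\subset(0,2)$ be an interval of indices for which the field is defined as in Section~\ref{sec:setup}, and let the closure of the inputs contain a ball.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There are estimators based on $y_1,\dots,y_n$ that converge almost surely to $(\alpha,\sigma)$ for every $(\alpha,\sigma)\in A\times(0,\infty)$, and in mean square uniformly on compact sets.
\item The law of $y$ is rigid. In particular, it is singular to the law of any symmetric stable process with a different index at the same inputs.
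\end{enumerate}
\end{theorem}
The condition on $\mu$ is necessary. If the support is finite, then $y$ has a density on a finite-dimensional subspace, so its law is flexible.

The proof filters the path so as to isolate one narrow frequency band at a time. The filtered values need not become independent, but their dependence has a form that still displays $\alpha$.

\subsection{A random limit for the characteristic function}
We use the following consequence of the Riemann--Lebesgue lemma. If $F(s,\vartheta)$ is continuous and $2\pi$-periodic in $\vartheta$, with an envelope integrable in $s\in\R^d$, then
\begin{equation}\label{eq:fejer}
\int F(s,\lambda_n\cdot s+c_n)\,ds\to\int\langle F(s,\vartheta)\rangle\,ds
\end{equation}
whenever $|\lambda_n|\to\infty$, for any constants $c_n$. Let $J_0(x)=\langle e^{ix\cos\vartheta}\rangle$ be the Bessel function.

\begin{lemma}[Weak limits]\label{lem:weak}
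Let $h_n\in L^\alpha(m)$ with $\|h_n\|_\alpha^\alpha\to b\in(0,\infty]$. Assume one of the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $h_n\to0$ in measure on every set of finite measure. In this case put $w=0$.
\item $m$ is Lebesgue measure, $h_n(s)=\re\{e^{i\lambda_n\cdot s}w_n(s)\}$, $|\lambda_n|\to\infty$, and $w_n\to w$ locally uniformly, with $w$ locally bounded.
\end{enumerate}
Then, for each $u>0$, $\cos\{uM(h_n)\}$ converges weakly in $L^2$ to a random variable $\Phi(u)$. If $b=\infty$, then $\Phi(u)=0$. If $b<\infty$, then
\begin{equation}\label{eq:Phi}
\Phi(u)=e^{-b_0u^\alpha}\prod_kJ_0\big(ur_k|w(s_k)|\big),\qquad b_0=b-\langle|\cos\vartheta|^\alpha\rangle\|w\|_\alpha^\alpha\ge0 .
\end{equation}
In that case $\Phi(u)\ne0$ almost surely, and there is a constant $\kappa\in(0,\infty)$ such that
\begin{equation}\label{eq:slope}
-u^{-\alpha}\log|\Phi(u)|\to\kappa\quad\text{in probability as }u\to\infty .
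\end{equation}
\end{lemma}
Weak limits of characters are a classical tool for proving singularity \citep{HMP}. Bessel products also occur in the long-time averages of harmonizable processes \citep{HS25}.

\begin{proof}
Let $f$ be bounded and vanish outside a set $K$ of finite measure, compact in case (b). The variables $e^{iM(f)}$ span a dense subspace of the square-integrable functions of $M$, and
\[
\E\,e^{\pm iuM(h_n)}e^{iM(f)}=\exp(-\|f\pm uh_n\|_\alpha^\alpha).
\]
If $b=\infty$, this tends to $0$. If $b<\infty$, we claim that
\begin{equation}\label{eq:norms}
\|f\pm uh_n\|_\alpha^\alpha\to b_0u^\alpha+\int\big\langle\big|f+u|w|\cos\vartheta\big|^\alpha\big\rangle\,dm .
\end{equation}
In case (a), choose $\varepsilon_n\to0$ such that $K_n=K\cap\{|h_n|>\varepsilon_n\}$ has measure tending to zero. Setting $f=0$ on $K_n$ and $h_n=0$ on $K\setminus K_n$ changes each function by $o(1)$ in $L^\alpha$ and makes their supports disjoint. This gives~\eqref{eq:norms}. In case (b), apply~\eqref{eq:fejer} on $K$, and note that
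\[
\int_{K^c}|h_n|^\alpha\to b-\langle|\cos\vartheta|^\alpha\rangle\int_K|w|^\alpha .
\]
This gives $b_0\ge0$, since $K$ may be enlarged, and then~\eqref{eq:norms}.

Attach independent uniform phases $\vartheta_k$ to the points in~\eqref{eq:series}. The exponential of minus the integral in~\eqref{eq:norms} is
\[
\E\exp\Big[i\sum_kr_k\{f(s_k)+u|w(s_k)|\cos\vartheta_k\}\Big]=\E\Big[e^{iM(f)}\prod_kJ_0(ur_k|w(s_k)|)\Big].
\]
In case (b) the points $(r_k,s_k)$ are the jumps of $M$, so the product is a function of $M$. This identifies the weak limit.

For~\eqref{eq:slope}, put $\ell(x)=-\log|J_0(x)|\ge0$. Near zero, $\ell(x)=O(x^2)$. At infinity, $(\pi x/2)^{1/2}J_0(x)-\cos(x-\pi/4)$ tends to zero together with its derivative, so $\int_x^{x+1}\ell=O(\log x)$. Hence
\[
I=c_\alpha\int_\R\ell(x)|x|^{-1-\alpha}dx\in(0,\infty).
\]
The nonzero points $ur_k|w(s_k)|$ form a Poisson process with intensity $c_\alpha u^\alpha\|w\|_\alpha^\alpha|x|^{-1-\alpha}dx$. So $S_u=\sum_k\ell(ur_k|w(s_k)|)$ has finite mean, and $\Phi(u)\ne0$ almost surely. For $z>0$, dominated convergence gives
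\[
-\log\E e^{-zS_u/u^\alpha}=c_\alpha\|w\|_\alpha^\alpha\int u^\alpha\big\{1-e^{-z\ell(x)/u^\alpha}\big\}|x|^{-1-\alpha}dx\to zI\|w\|_\alpha^\alpha .
\]
Thus~\eqref{eq:slope} holds with $\kappa=b_0+I\|w\|_\alpha^\alpha$, which is positive because $b>0$.
\end{proof}

\subsection{Filters that need no regularity}
We now produce sequences $h_n$ for Lemma~\ref{lem:weak} from the path on $B$. For a moving average, we select a frequency at which a windowed Fourier transform is nearly maximal. The envelope at such a frequency is automatically smooth, however irregular $g$ is.

\begin{lemma}[Filters for MA]\label{lem:ma}
There are real $\varphi_n\in C_c^\infty(B)$, depending only on $g$ and $B$, such that $h_n(s)=\int\varphi_n(x)g(x-s)\,dx$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $|h_n|\le1$, and the measure of $\{h_n\ge1/8\}$ is bounded away from zero.
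\item The sequence $h_n$ satisfies (a) or (b) of Lemma~\ref{lem:weak}.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a nonzero taper $v\ge0$ in $C_c^\infty(B/2)$. For bounded $G$ and $\chi\in C_c^\infty(\R^d)$, put
\[
V_\chi G(\lambda,s)=\int\chi(x)e^{i\lambda\cdot x}G(x-s)\,dx .
\]
\emph{Change of window.} There is $C_\chi$, not depending on $G$, with
\begin{equation}\label{eq:window}
\|V_\chi G\|_\infty\le C_\chi\|V_vG\|_\infty .
\end{equation}
This is standard in time-frequency analysis \citep[Ch.~11]{Grochenig}. To prove it, choose finitely many $a_j$ with $\sum_jv(\cdot-a_j)>0$ on the support of $\chi$. The ratio $\chi/\sum_jv(\cdot-a_j)$ is smooth and compactly supported, so it equals $\int c(\eta)e^{i\eta\cdot x}d\eta$ with $c\in L^1$. Then $|V_\chi G(\lambda,s)|\le\sum_j\int|c(\eta)|\,|V_vG(\lambda+\eta,s-a_j)|\,d\eta$.

\emph{Choice of the filter.} We have $g\in L^p$ for some $p\in[1,2)$; when $\alpha<1$, \eqref{eq:amalgam} gives $p=1$. So $\hat g$ is a function that is nonzero on a set of positive measure. For nonzero $\psi\in C_c^\infty(B/2)$, $\hat\psi$ is real-analytic and vanishes only on a null set. Hence the bounded function $G_\psi(s)=\int\psi(x)g(x+s)\,dx$ is nonzero, and so is $V_vG_\psi$.

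The space of real $\psi$ is infinite-dimensional. We can therefore choose $\psi_n$ such that $V_n=V_vG_{\psi_n}$ vanishes at the first $n$ points of a fixed dense sequence in $\R^{2d}$, and $\|V_n\|_\infty=1$. Choose $(\lambda_n,s_n^*)$ and a complex number $z_n$ of modulus one such that $z_nV_n(\lambda_n,s_n^*)$ is real and at least $1/2$. Put
\[
\varphi_n=\re\{z_nv\,e^{i\lambda_n\cdot}\}*\psi_n,\qquad
U_n(\lambda,s)=z_ne^{-i\lambda\cdot s}V_n(\lambda,s),\qquad w_n=U_n(\lambda_n,\cdot).
\]
Then $h_n(s)=\re\{e^{i\lambda_n\cdot s}w_n(s)\}$ and $|h_n|\le1$.

\emph{Compactness.} Since $U_n(\lambda,s)=z_n\int v(x+s)e^{i\lambda\cdot x}G_{\psi_n}(x)\,dx$, applying~\eqref{eq:window} to the derivatives of $v$ gives $|\nabla_sU_n|\le C$. Applying it to the products of $v$ with the coordinate functions gives $|\nabla_\lambda V_n|\le C$. So the $U_n$ are locally equi-Lipschitz. They tend to zero on a dense set, hence locally uniformly.

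Pass to a subsequence along which $w_n\to w$ locally uniformly and $\lambda_n$ either converges or tends to infinity. In the first case $w=0$ and (a) holds. In the second case (b) holds.

Finally, $h_n(s_n^*+s)\ge\frac14-C|s|$ whenever $\cos(\lambda_n\cdot s)\ge\frac12$. The set $\{|s|\le1/(8C):\cos(\lambda\cdot s)\ge\frac12\}$ has measure bounded away from zero uniformly in $\lambda$, which gives (i).
\end{proof}

\begin{lemma}[Filters for H]\label{lem:h}
Let $\mu$ have infinite support. There are bounded nonzero $h_n$, depending only on $\mu$ and $B$, such that $\sigma M(h_n)$ is recoverable under every prior on $(\alpha,\sigma)$, and $h_n/\|h_n\|_\alpha\to0$ in measure for every $\alpha\in(0,2)$.
\end{lemma}
\begin{proof}
The kernel of $\sum_jc_jX(a_j)$, with $a_j\in B$, is $\sigma\re\{F(\omega)e^{i\vartheta}\}$, where $F(\omega)=\sum_jc_je^{ia_j\cdot\omega}$. It suffices to find nonzero $F_n$, each a uniform limit of such functions on the support of $\mu$, with $F_n/\|F_n\|_{L^\alpha(\mu)}\to0$ in $\mu$-measure.

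Suppose first that a coordinate, say $\omega_1$, is unbounded on the support. For $\tau>0$ less than the radius of $B$, take the $n$th difference $F_n(\omega)=(e^{i\tau\omega_1/n}-1)^n$. Given $R>0$, choose a bounded set $K\subset\{|\omega_1|\ge3R\}$ with $\mu(K)>0$. For large $n$ we have $|F_n|\ge(2R\tau/n)^n$ on $K$, while $|F_n|\le(R\tau/n)^n$ on $\{|\omega_1|\le R\}$. On the latter set, the normalized function is therefore at most $2^{-n}\mu(K)^{-1/\alpha}$ in modulus. Since $R$ is arbitrary, the claim follows.

Now suppose that the support is compact. Differentiating $e^{ix\cdot\omega}$ at $x=0$ shows that the uniform limits include all even real polynomials, and hence all even real continuous functions. Since the support is infinite, we can choose such functions $F_n$, nonzero in $L^\alpha(\mu)$, for which the sets $\{F_n\ne0\}$ are disjoint. Then $\mu(F_n\ne0)\to0$.
\end{proof}

\subsection{Recovering the index and the amplitude}
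\begin{proof}[Proof of Theorem~\ref{thm:main}]
The laws are weakly continuous in $(\alpha,\sigma)$ by dominated convergence. By Lemma~\ref{lem:minimax}, it suffices for (i) to recover $(\alpha,\sigma)$ under an arbitrary prior. Take $h_n$ from Lemma~\ref{lem:ma} or~\ref{lem:h}, and put $Z_n=\sigma M(h_n)$ and $a_n(\alpha)=\|h_n\|_\alpha$. Then $Z_n$ is recoverable, and $Z_n/\{\sigma a_n(\alpha)\}$ is standard S$\alpha$S given the parameters.

\emph{Model H.} The control measure is finite, so Lemma~\ref{lem:h} and uniform integrability give $a_n(\beta)/a_n(\beta')\to0$ whenever $\beta<\beta'$. Hence, for fixed $\beta\ne\alpha$,
\[
\mathbf 1\{|Z_n|>a_n(\beta)\}\to\mathbf 1\{\alpha>\beta\}\quad\text{in probability}.
\]
Letting $\beta$ range over a countable dense set that avoids the atoms of the prior law of $\alpha$, we recover $\alpha$. Now $\cos\{Z_n/a_n(\alpha)\}$ is recoverable. By Lemma~\ref{lem:weak}(a), its weak limit is $\exp(-\sigma^\alpha)$, which recovers $\sigma$.

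\emph{Model MA.} By Lemma~\ref{lem:ma}(i), $b_n(\alpha)=a_n(\alpha)^\alpha$ is non-increasing in $\alpha$ and bounded away from zero. By Helly's selection theorem we may assume that $b_n(\alpha)\to b(\alpha)\in(0,\infty]$ for all $\alpha\in A$. Lemma~\ref{lem:weak} shows that $\Phi(\sigma u)$, the weak limit of $\cos(uZ_n)$, is recoverable for each $u$. So is the event $E=\{b(\alpha)=\infty\}$, which agrees almost surely with $\{\Phi(\sigma)=0\}$.

Off $E$, \eqref{eq:slope} gives, in probability as $u\to\infty$,
\[
\frac{\log\{-\log|\Phi(\sigma u)|\}}{\log u}\to\alpha,\qquad\frac{-\log|\Phi(\sigma u)|}{\kappa(\alpha)u^\alpha}\to\sigma^\alpha .
\]
Here $\kappa(\alpha)$ is a known Borel function of $\alpha$, so both parameters are recovered.

On $E$, monotonicity gives $a_n(\beta)/a_n(\alpha)\le b_n(\alpha)^{1/\beta-1/\alpha}\to0$ for $\beta>\alpha$, and $a_n(\beta)/a_n(\alpha)\ge b_n(\alpha)^{1/\beta-1/\alpha}\to\infty$ for $\beta<\alpha$ in $A$. Comparing $|Z_n|$ with $a_n(\beta)$ recovers $\alpha$ as before. Since $h_n/a_n(\alpha)\to0$ uniformly, Lemma~\ref{lem:weak}(a) again recovers $\sigma$.

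For (ii), consistency for $\sigma$ implies that different amplitudes give mutually singular laws. This is case (R) of Theorem~\ref{thm:dich}.
\end{proof}

\section{Unknown kernels: one statistic for Mat\'ern models, none for all kernels}\label{sec:unknown}
In this section, the kernel is a nuisance parameter. Theorem~\ref{thm:main}(ii) separates any two fields with different indices, but pairwise separation does not by itself give an estimator over an uncountable model.

Let $\mathbf e$ be the first coordinate vector. Call $q\in C^\infty(\R^d)$ \emph{regular} if the functions $q_n(\omega)=q(n\mathbf e+\omega)/q(n\mathbf e)$ are defined for large $n$, tend to $1$ pointwise, and satisfy
\[
|\partial^\gamma q_n(\omega)|\le C_\gamma(1+|\omega|)^{N_\gamma}
\]
for every multi-index $\gamma$, uniformly in $n$. A field is \emph{regular} if it is MA with $q=\hat g$ regular, or H with $\mu(d\omega)=q(\omega)\,d\omega$ and $q$ regular.

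\begin{example}[Mat\'ern fields]\label{ex:matern}
Let $q(\omega)=(1+\omega^\top\Sigma\omega)^{-\nu-d/2}$, with $\nu>0$ and $\Sigma$ positive definite. Then $|\partial^\gamma q|\le C_\gamma q$, and Peetre's inequality shows that $q$ is regular. The MA and H fields with this $q$ together form a model with parameters $(\alpha,\sigma,\nu,\Sigma)$ and the type of the field.
\end{example}

Fix a nonzero $v\ge0$ in $C_c^\infty(B)$, and let $Z_n=X(\varphi_n)$ with $\varphi_n(x)=v(x)\cos(n\mathbf e\cdot x)$. For $U>1$ define
\[
\phi_{n,J}(u)=\frac1J\sum_{j=1}^J\cos\Big(\frac{uZ_{n+j}}{Z_n}\Big),\qquad
T_{n,J,U}=\frac1U\int_U^{2U}\Big[\frac{\log\{-\log|\phi_{n,J}(u)|\}}{\log u}\Big]_0^2\,du,
\]
where $[\,\cdot\,]_0^2$ denotes clipping to $[0,2]$. This applies the log-log idea of \citet{Press}, which \citet{UM} use for differences of observations, to tapered Fourier coefficients \citep{Stein}.

\begin{theorem}[Unknown regular kernels]\label{thm:unknown}
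For every regular field,
\[
\lim_{U\to\infty}\lim_{J\to\infty}\lim_{n\to\infty}\E|T_{n,J,U}-\alpha|=0 .
\]
Consequently, in any model of regular fields, including that of Example~\ref{ex:matern}, there are estimators based on $y_1,\dots,y_n$ that converge to $\alpha$ almost surely, and in mean square uniformly on compact sets.
\end{theorem}
\begin{proof}
We first show that a deterministic rescaling of $(Z_{n+j})_{j\ge0}$ converges in finite-dimensional distributions to a stationary S$\alpha$S sequence $(Y_j)$.

\emph{Model MA.} Write $v(x)=\int c(\omega)e^{i\omega\cdot x}d\omega$. The kernel of $Z_{n+j}/\sigma$ is
\[
\re\{q(n\mathbf e)e^{i(n+j)\mathbf e\cdot s}w_{n,j}(s)\},\qquad w_{n,j}(s)=\int c(\omega)q_n(j\mathbf e+\omega)e^{i\omega\cdot s}d\omega .
\]
For fixed $j$, the $w_{n,j}$ are bounded in the Schwartz space and converge pointwise to $v$, hence in $L^\alpha$. After division by $\sigma|q(n\mathbf e)|$, \eqref{eq:fejer} gives the limit
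\[
Y_j=\sum_kr_kv(s_k)\cos(j\mathbf e\cdot s_k+\vartheta_k),
\]
with independent uniform $\vartheta_k$. Almost surely, $2\pi$ and the numbers $\mathbf e\cdot s_k$ are rationally independent. Given the $(r_k,s_k)$, the sequence $(Y_j)$ is therefore a factor of an ergodic rotation of the infinite torus. Its empirical distribution converges to the law with characteristic function $\Phi(u)=\prod_kJ_0\{ur_kv(s_k)\}$.

\emph{Model H.} The kernel of $Z_n/\sigma$ is $\re(F_ne^{i\vartheta})$, with $F_n(\omega)=\{\hat v(\omega-n\mathbf e)+\hat v(\omega+n\mathbf e)\}/2$. For real $c_j$,
\[
\frac1{q(n\mathbf e)}\int\Big|\sum_jc_jF_{n+j}\Big|^\alpha q\,d\omega\to2^{1-\alpha}\int\Big|\sum_jc_j\hat v(\omega-j\mathbf e)\Big|^\alpha d\omega .
\]
To see this, restrict by symmetry to $\omega_1>0$ and put $\omega=n\mathbf e+\omega'$. There $|\omega+(n+j)\mathbf e|\ge\max(n,|\omega'|)$, so dominated convergence applies. The limit $(Y_j)$ has kernel $\re\{\hat v(\omega-j\mathbf e)e^{i\vartheta}\}$ and control measure proportional to $d\omega\,d\vartheta$. It is a mixed moving average, hence mixing \citep{SRMC}. Its empirical distribution converges to the law with characteristic function $\Phi(u)=e^{-b_0u^\alpha}$, for some $b_0>0$.

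\emph{The three limits.} In both cases $\Phi$ has the form~\eqref{eq:Phi}, so it satisfies~\eqref{eq:slope}. The statistic is a bounded, scale-invariant function of $(Z_n,\dots,Z_{n+J})$, continuous where $Z_n\ne0$. Weak convergence of empirical distributions gives locally uniform convergence of their characteristic functions. So letting $n\to\infty$ and then $J\to\infty$ turns the statistic, in distribution, into
\[
\frac1U\int_U^{2U}\Big[\frac{\log\{-\log|\Phi(u/|Y_0|)|\}}{\log u}\Big]_0^2\,du .
\]
Let $N$ be the set of $u>0$ with $-u^{-\alpha}\log|\Phi(u)|\notin[\kappa/2,2\kappa]$. By~\eqref{eq:slope} and Fubini's theorem, $N\cap[0,U]$ has expected measure $o(U)$. Since $0<|Y_0|<\infty$ almost surely, the proportion of $u\in[U,2U]$ with $u/|Y_0|\in N$ tends to zero in probability. For the other $u$, the integrand tends to $\alpha$ uniformly. This proves the first claim.

By bounded convergence, $\alpha$ is then an $L^1$ limit of recoverable variables under every prior, and Lemma~\ref{lem:minimax} gives the second claim.
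\end{proof}

\begin{remark}[Squared-exponential kernels]
The second claim also holds when $g$, or the density $q$ of $\mu$, is $x\mapsto\exp(-x^\top\Sigma x)$ with $\Sigma$ unknown. Apply~\eqref{eq:hilbert} in the space of square-integrable holomorphic functions on a disc. This shows that $t\mapsto X(t\mathbf e)$ has an entire version, so $X(n\mathbf e)$ is recoverable from the Taylor series at $0$. Lemma~\ref{lem:weak} applies to $X(n\mathbf e)$ with $b<\infty$. For MA use (a). For H use (b) on $\R^{d+1}$, with $w$ proportional to $q(\omega)^{1/\alpha}e^{i\vartheta}\mathbf 1\{0\le\vartheta<2\pi\}$. Then~\eqref{eq:slope} recovers $\alpha$.
\end{remark}

The next result shows that the kernel cannot be left entirely free.

\begin{proposition}[No estimator for all kernels]\label{prop:nouniv}
Let the inputs lie in $[-1,1]$, and let $0<\beta<\alpha<2$. No estimator of the index is consistent in probability at all harmonizable fields with infinite spectral support and index $\alpha$ or $\beta$. The same holds for moving averages.
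\end{proposition}
\begin{proof}
Let $\zeta_j$, $j\ge0$, be independent complex variables with $\E\exp\{i\re(z\zeta_j)\}=e^{-|z|^\alpha}$. For positive $a_j$ with $\sum a_j^\alpha<\infty$, the process $Y_{\alpha,a}(x)=\sum_ja_j\re(\zeta_je^{ijx})$ is harmonizable. Let $c_j=(1+j)^{-2/\beta}$ and $a_j=c_jA_j^{1/\alpha}$, where the $A_j$ are independent copies of $A_\beta$. Almost surely $\sum a_j^\alpha<\infty$, and by the Borel--Cantelli lemma $1/a_j$ grows at most polynomially. Averaging the law of $Y_{\alpha,a}$ over $a$ gives exactly the law of $Y_{\beta,c}$. An estimator consistent at each such $Y_{\alpha,a}$ therefore converges to $\alpha$ under $Y_{\beta,c}$. This proves the first claim.

For the second, it suffices to show that $Y_{\alpha,a}$ has the same null sets on $[-1,1]$ as some moving average of the same index, whenever $1/a_j$ grows at most polynomially. This covers $Y_{\beta,c}$ too.

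Take intervals $I_j$ of length $2\pi2^j$, at mutual distance greater than $6$. Let $\chi_j$ be smooth, equal to $1$ within distance $1$ of $I_j$ and to $0$ beyond distance $2$, with derivatives bounded uniformly in $j$. Put
\[
g(s)=\sum_ja_j\gamma_j\chi_j(-s)\cos(js),\qquad\gamma_j^{-\alpha}=\int_{I_j}|\cos js|^\alpha ds\asymp2^j .
\]
Then $g\in L^\alpha$, and~\eqref{eq:amalgam} holds. For $|x|\le1$, the integral of $g(x-s)M(ds)$ over $\bigcup_jI_j$ has the law of $Y_{\alpha,a}$.

The remainder $R(x)$ is independent of that integral. Its $j$th term is an integral over a set of length $6$, and the kernel of this term has norm $O\{2^{-j/\alpha}(1+j)^l\}$ in the Sobolev space $H^l[-1,1]$. By~\eqref{eq:hilbert}, $R\in C^\infty[-1,1]$ almost surely. Given $R$, extend it to a smooth $2\pi$-periodic function $\sum_j\re(\rho_je^{ijx})$. Then $\sum_j|\rho_j|/a_j<\infty$. The variable $\zeta_j$ has a positive density with integrable gradient, so the total-variation distances between $\zeta_j+\rho_j/a_j$ and $\zeta_j$ are summable. By the theorem of \citet{Kakutani}, the two product laws are equivalent. Hence so are the laws of $Y_{\alpha,a}+R$ and $Y_{\alpha,a}$.
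\end{proof}

\section{A mixing process that hides its tail index}\label{sec:mixing}
In this section, we show that Theorem~\ref{thm:main} fails for mixed moving averages, in which each point of~\eqref{eq:series} carries its own random kernel. These processes are stationary and mixing \citep{SRMC}, so their index is estimable on a growing domain.

\begin{theorem}[Mixing is not sufficient]\label{thm:mixing}
There is a kernel, not depending on $\alpha$, whose S$\alpha$S mixed moving average on $\R$ has continuous paths for every $\alpha\in(0,2)$ and satisfies the following for every bounded sequence of inputs.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The law of $y$ is flexible.
\item No estimator of $\alpha$ is consistent at more than countably many values of $\alpha$, even though the kernel and the amplitude are known.
\end{enumerate}
\end{theorem}
The random kernel is the first member of an infinite chain of diffusions, each of which is the volatility of the previous one. The quadratic variation of the path then reveals a second process, with weights $r_k^2$. Its quadratic variation reveals a third, with weights $r_k^4$, and so on. At level $n$ the largest weight exceeds the others by a doubly exponential factor, and its own noise, of size $2^{-n}$, conceals them.

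\begin{proof}
\emph{Step 1: the chain.} Let $\delta_n=2^{-n-1}$ and $\varsigma(z)=\sqrt{\max(z,1)}$. For an integer $L\ge4$, consider on $[0,L]$ the system
\begin{equation}\label{eq:sde}
d\xi_n=\delta_n\varsigma(\xi_{n+1})\,dW_n,\qquad\xi_n(0)=L+1,\qquad n\ge0,
\end{equation}
with independent Brownian motions $W_n$. As an equation for $\bar\xi=(\xi_n-L-1)_n\in\ell^2$, it has a diffusion coefficient that is Lipschitz in the Hilbert--Schmidt norm. So it has a pathwise unique strong solution \citep[Ch.~7]{DPZ}, whose law we call $\mathbf P_L$.

Let $\tau$ be the first time that $\|\bar\xi\|\ge L$. Before $\tau$ we have $1\le\xi_n\le2L+1$ for all $n$. Since $\sum\delta_n^2=1/3$, Chebyshev's inequality gives
\[
\mathbf P_L(\tau\le L)\le\frac{L(2L+1)}{3L^2}\le\frac34 .
\]
Let $\mathbf Q_L$ be $\mathbf P_L$ conditioned on $\{\tau>L\}$. By martingale representation and Girsanov's theorem, under $\mathbf Q_L$ there are independent Brownian motions $\tilde W_n$ and adapted drifts $b_n$ with
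\begin{equation}\label{eq:drift}
d\xi_n=\delta_n\sqrt{\xi_{n+1}}\,(d\tilde W_n+b_n\,dt),\qquad\E\int_0^L\sum_nb_n^2\,dt\le2\log4 .
\end{equation}
This is the entropy bound of \citet{Follmer}. It follows by localization, because the logarithm of the density process equals $\sum_n\int b_n\,d\tilde W_n+\frac12\int\sum_nb_n^2\,dt$ and is at most $\log4$.

\emph{Step 2: the process.} Draw $L\ge4$ with probability $2^{3-L}$ and then $\xi$ from $\mathbf Q_L$. Let $m$ be the product of Lebesgue measure and the law of the mark $(L,\xi)$. With $\psi_L(t)=\min(t,1,L-t)_+$, define
\[
X(t)=\sum_kr_k\,\psi_{L_k}(t-s_k)\,\xi_{k,0}(t-s_k).
\]
The kernel is in $L^\alpha(m)$ for every $\alpha$, since $\sum_L2^{-L}L(2L+1)^2<\infty$.

By stationarity we may take the inputs in $[0,T]$. Only the points with $-L_k\le s_k\le T$ contribute there, and this set has finite control measure. Order these points so that $|r_1|>|r_2|>\cdots$. Their signs and the triples $(s_k,L_k,\xi_k)$ are independent and identically distributed, with laws that do not depend on $\alpha$, and are independent of the $|r_k|$. Moreover $|r_1|$ has a density, and $\sum_kr_k^2L_k^2<\infty$ almost surely. The event
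\[
E=\{s_1\le-1,\ s_1+L_1\ge T+1\}
\]
has positive probability. On $E$ we have $\psi_{L_1}(t-s_1)=1$ for $t\in[0,T]$.

\emph{Step 3: the sum solves the same system, up to a drift.} Work on $E$, conditionally on $r_1$ and on all $(|r_k|,s_k,L_k)$. Let $\chi(t)=\min\{(t+1)_+,1\}$. For $t\in[s_1,T]$, put $u_1=1$ and
\[
u_k(t)=\frac{r_k}{r_1}\chi(t)\psi_{L_k}(t-s_k)\quad(k\ge2),\qquad
\eta_n(t)=\sum_ku_k(t)^{2^n}\xi_{k,n}(t-s_k).
\]
Then $X=r_1\eta_0$ on $[0,T]$ and $\eta_n(s_1)=L_1+1$. For $n\ge1$ all terms are nonnegative, so $\eta_n\ge1$. Use the filtration generated by the signs and by the pasts of the shifted marks. By~\eqref{eq:drift} and the product rule,
\[
d\eta_n=\delta_n\sum_ku_k^{2^n}\sqrt{\xi_{k,n+1}}\,d\tilde W_{k,n}+\Delta_n\,dt,
\]
where $\Delta_n=\sum_k\Delta_{k,n}$ and
\[
\Delta_{k,n}=\delta_nu_k^{2^n}\sqrt{\xi_{k,n+1}}\,b_{k,n}+2^nu_k^{2^n-1}u_k'\,\xi_{k,n}.
\]
The martingale parts for different $n$ are orthogonal. The $n$th has bracket
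\[
\delta_n^2\sum_ku_k^{2^{n+1}}\xi_{k,n+1}\,dt=\delta_n^2\eta_{n+1}\,dt .
\]
By L\'evy's characterization, there are independent Brownian motions $B_n$ with
\begin{equation}\label{eq:eta}
d\eta_n=\delta_n\varsigma(\eta_{n+1})\,(dB_n+f_n\,dt),\qquad|f_n|\le|\Delta_n|/\delta_n .
\end{equation}

We now bound the drift. Let $\|\cdot\|_2$ be the norm of $L^2(\Omega\times[s_1,T])$ under the conditional law, and let $\rho_k=|r_k/r_1|$. For $k\ge2$ we have $|u_k|\le\rho_k$, $|u_k'|\le2\rho_k$ and $\rho_k\le\rho_2<1$. So~\eqref{eq:drift} gives $\|\Delta_{k,n}\|_2\le C2^n\rho_k^{2^n}L_k$, with $C$ depending only on $T$. For $n=0$, these terms carry independent symmetric signs and are orthogonal, and $\sum_k\rho_k^2L_k^2<\infty$ gives $\|\Delta_0\|_2<\infty$. For $n\ge1$,
\[
\|\Delta_n\|_2/\delta_n\le\sqrt{2L_1+1}\,\|b_{1,n}\|_2+2C\,4^n\rho_2^{2^n-2}\sum_{k\ge2}\rho_k^2L_k .
\]
Hence $\sum_n\|f_n\|_2^2<\infty$.

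With Doob's inequality, these bounds justify the summations over $k$ and show that $(\eta_n-L_1-1)_n$ is continuous in $\ell^2$. The bounds for $n=0$, applied with $u_k=r_k\chi\psi_{L_k}(\cdot-s_k)$ for all $k$, do not use $E$. They show that $X$ has continuous paths.

\emph{Step 4: absolute continuity.} Let $\tau_j$ be the first time that $\int\sum_nf_n^2\,dt$ reaches $j$. By Girsanov's theorem, the processes $B_n+\int^{\cdot\wedge\tau_j}f_n\,dt$ are independent Brownian motions under an equivalent measure. By~\eqref{eq:eta} and pathwise uniqueness, $\eta$ agrees up to $\tau_j$ with the solution of~\eqref{eq:sde} that they drive. Almost surely $\tau_j>T$ for large $j$. So the conditional law of $\eta(s_1+\cdot)$ on $[0,T-s_1]$ is absolutely continuous with respect to $\mathbf P_{L_1}$.

Let $\Lambda$ be the law, at the inputs, of $V\epsilon\,\xi_0(\cdot-s)$. Here $(s,L)$ is distributed as $(s_1,L_1)$ given $E$, $\xi$ is drawn from $\mathbf P_L$, and $V$ and $\epsilon$ are an independent lognormal variable and random sign. Then $\Lambda$ is a process-level scale mixture that does not depend on $\alpha$. Integrating out the conditioning shows that the nonzero measure $\nu_\alpha=\Pr(y\in\cdot\,,E)$ satisfies $\nu_\alpha\ll\Lambda$.

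The law of $y$ is therefore not singular to $\Lambda$, and Theorem~\ref{thm:dich} gives (i). An estimator consistent at uncountably many $\alpha$ would make uncountably many of the $\nu_\alpha$ pairwise singular. Their densities with respect to $\Lambda$ would be positive on essentially disjoint sets of positive $\Lambda$-measure, which is impossible. This gives (ii).
\end{proof}

\section{Concluding remarks}\label{sec:disc}
A stable process can be separated from all stable processes of other indices, along one path, exactly when its multiples can be separated from each other (Theorem~\ref{thm:dich}). The shared random scale identified by \citet{UM} thus accounts, up to absolute continuity, for every failure of this separation. Moving averages and harmonizable fields avoid it on arbitrarily small domains (Theorem~\ref{thm:main}). For surrogate modeling, stable Mat\'ern and squared-exponential fields therefore have process-level tails that one realization can reveal, with all hyperparameters unknown (Section~\ref{sec:unknown}).

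\paragraph{Scope.} The observations are noise-free and the inputs are not adaptive. We prove consistency, not rates. The statistic of Theorem~\ref{thm:unknown} is explicit, but we do not give a rule for its tuning constants, and the estimators supplied by Lemma~\ref{lem:minimax} are not constructive. Moving averages with $\alpha<1$ that violate~\eqref{eq:amalgam} are covered by Theorem~\ref{thm:dich}, but we have not shown that they are rigid.

\paragraph{Open problems.}
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Optimal rates for $\alpha$ in the fields of Example~\ref{ex:matern}, including noisy and adaptive designs.
\item A criterion for rigidity of a mixed moving average in terms of the law of its kernel.
\item Whether a flexible stationary process can have finite-range dependence on a domain much larger than that range.
\end{enumerate}

\begin{thebibliography}{99}\small
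\bibitem[Ayache(2024)]{Ayache} Ayache, A. (2024). Harmonizable fractional stable motion: asymptotically normal estimators for both parameters. \emph{Electron. J. Stat.} 18.
\bibitem[Ayache and Hamonier(2012)]{AH} Ayache, A. and Hamonier, J. (2012). Linear fractional stable motion: a wavelet estimator of the $\alpha$ parameter. \emph{Statist. Probab. Lett.} 82.
\bibitem[Basse-O'Connor et~al.(2017)]{BLP} Basse-O'Connor, A., Lachi\`eze-Rey, R. and Podolskij, M. (2017). Power variation for a class of stationary increments L\'evy driven moving averages. \emph{Ann. Probab.} 45.
\bibitem[Cambanis et~al.(1987)]{CHW} Cambanis, S., Hardin, C. D. and Weron, A. (1987). Ergodic properties of stationary stable processes. \emph{Stochastic Process. Appl.} 24.
\bibitem[Castruccio(2026)]{Castruccio} Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Mat\'ern model and beyond. arXiv:2612.10006.
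\bibitem[Da Prato and Zabczyk(1992)]{DPZ} Da Prato, G. and Zabczyk, J. (1992). \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press.
\bibitem[Dang and Istas(2017)]{DI} Dang, T. T. N. and Istas, J. (2017). Estimation of the Hurst and the stability indices of a $H$-self-similar stable process. \emph{Electron. J. Stat.} 11.
\bibitem[Fan(1953)]{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39.
\bibitem[Foguel(1976)]{Foguel} Foguel, S. R. (1976). More on the ``zero-two'' law. \emph{Proc. Amer. Math. Soc.} 61.
\bibitem[F\"ollmer(1985)]{Follmer} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer.
\bibitem[Gr\"ochenig(2001)]{Grochenig} Gr\"ochenig, K. (2001). \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser.
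\bibitem[Hoang and Spodarev(2024)]{HS24} Hoang, L. V. and Spodarev, E. (2024). Non-ergodic inference for stationary-increment harmonizable stable processes. arXiv:2408.09950.
\bibitem[Hoang and Spodarev(2025)]{HS25} Hoang, L. V. and Spodarev, E. (2025). Non-ergodic statistics and spectral density estimation for stationary real harmonizable symmetric $\alpha$-stable processes. \emph{Bernoulli} 31.
\bibitem[Host et~al.(1991)]{HMP} Host, B., M\'ela, J.-F. and Parreau, F. (1991). Non singular transformations and spectral analysis of measures. \emph{Bull. Soc. Math. France} 119.
\bibitem[Kakutani(1948)]{Kakutani} Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49.
\bibitem[Le Cam and Schwartz(1960)]{LS} Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31.
\bibitem[Marques and Cambanis(1991)]{MC} Marques, M. and Cambanis, S. (1991). Dichotomies for certain product measures and stable processes. \emph{Probab. Math. Statist.} 12.
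\bibitem[Mazur et~al.(2020)]{MOP} Mazur, S., Otryakhin, D. and Podolskij, M. (2020). Estimation of the linear fractional stable motion. \emph{Bernoulli} 26.
\bibitem[Mies and Podolskij(2023)]{MP} Mies, F. and Podolskij, M. (2023). Estimation of mixed fractional stable processes using high-frequency data. \emph{Ann. Statist.} 51.
\bibitem[Ornstein and Sucheston(1970)]{OS} Ornstein, D. and Sucheston, L. (1970). An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Ann. Math. Statist.} 41.
\bibitem[Press(1972)]{Press} Press, S. J. (1972). Estimation in univariate and multivariate stable distributions. \emph{J. Amer. Statist. Assoc.} 67.
\bibitem[Samorodnitsky and Taqqu(1994)]{ST} Samorodnitsky, G. and Taqqu, M. S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.
\bibitem[Stein(1995)]{Stein} Stein, M. L. (1995). Fixed-domain asymptotics for spatial periodograms. \emph{J. Amer. Statist. Assoc.} 90.
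\bibitem[Surgailis et~al.(1993)]{SRMC} Surgailis, D., Rosi\'nski, J., Mandrekar, V. and Cambanis, S. (1993). Stable mixed moving averages. \emph{Probab. Theory Related Fields} 97.
\bibitem[Upadhye and Mani(2026)]{UM} Upadhye, N. S. and Mani, R. K. (2026). Heavy tails in Gaussian-process surrogates: process-level profiling degeneracy versus observation-level identifiability. arXiv preprint, November 2026.
\bibitem[Zhang(2004)]{Zhang} Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99.
\end{thebibliography}
\end{document}
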